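# The Price of Multiple Robustness in Private Federated Estimation of Targeted Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiply robust estimator lets investigators propose many working models and remains consistent if one of them is correct. A federated study also requires that the messages between sites protect each patient. We determine how far these aims are compatible. For a source and a target site with $n$ patients each, $J$ candidate models for the covariate shift, and concentrated differential privacy at level $\varepsilon$, the minimax error for the target treatment effect is, up to logarithmic factors,
$$
\frac1{\sqrt n}+\min\Big\{\frac{J^{1/4}}{\varepsilon n},\ \frac1{\sqrt{\varepsilon n}}\Big\}.
$$
The lower bound allows any number of communication rounds. A trusted curator offering the same privacy pays only logarithmically in $J$. At fixed $\varepsilon$, federated root-$n$ estimation is possible with nearly $n^2$ candidates per nuisance function and impossible with $n^{2+c}$, even when every candidate list contains the truth. Beyond this threshold the error has exact order $\sqrt{\log J/n}$, the square root of the curator's second-order remainder. Our estimator accommodates covariate mismatch, and it stays consistent where no private federation can learn the density ratio.

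## 1 Introduction

Transporting a treatment effect from one hospital to another requires models for treatment, for outcomes, and for the difference between the two populations. Han, Shen and Zubizarreta [13] proposed a method intended to be at once *multiply robust*, *privacy-preserving* and *efficient*. Each source mixes several treatment and outcome models, and fits one density ratio model from the target's covariate means. Their analysis fixes the number of models and treats summary statistics as private.

This leaves open whether the three goals can coexist once privacy is given a formal meaning. With pooled data, additional candidate models are nearly free. Selection costs only the logarithm of their number, and augmentation makes that cost second order. In a federation, however, the density ratio describes a *difference between sites*, and neither site can check a model for it alone.

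We show that this has a polynomial cost, and we find the exponent. Learning the density ratio from $J$ candidates costs $\sqrt J/(\varepsilon n)$. Learning the treatment effect costs only $J^{1/4}/(\varepsilon n)$, and never much more than $(\varepsilon n)^{-1/2}$. We also show that, with many candidates, *no private federated procedure can remove the first-order bias of model selection*.

### 1.1 Related Work and Contributions

Multiply robust estimation was developed in [14] and linked to model mixing in [17]. The transport functional under covariate mismatch comes from [21], and federated estimators appear in [12, 13]. For pooled data, recent work removes first-order nuisance error even when another nuisance function is estimated inconsistently [11, 20]. Our lower bounds show that such debiasing can fail in a federation even when all nuisance functions are modeled correctly.

Minimax rates under federated privacy are known for regression and parametric estimation [2, 8]. There each site can estimate the parameter alone, so two equal sites do as well as a curator, up to constants. Polynomial costs of selection are known when the data are spread over many parties [5, 9]. Two-party privacy lower bounds are known for functions of linked records, such as Hamming distance [18] and vertically partitioned regression [1]. Our two sites hold independent samples of different patients. To our knowledge, the rate above and the $n^2$ threshold are new.

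Several tools are borrowed. The lower bounds combine the cut-and-paste inequalities and the $\ell_\infty$ argument of [3] with a Fisher information inequality from [4]. The idea of transporting a predictor calibrated against a class of shifts is due to [16], building on [15]. Private selection follows [6], and private saddle-point optimization by sampling vertices appears in [10]. Our additions are a screening step whose weights set pointwise step sizes for calibration, and lower-bound constructions that hide a covariate's shift and its prognostic value at the same time.

## 2 Preliminaries

The source site $S$ holds $n$ independent records $(X,A,Y)$, where $A$ is a binary treatment. Independently, the target site $T$ holds $n$ independent records of a subvector $V\subseteq X$. Define
$$
\pi(X)=P_S(A=1\mid X),\qquad m(X)=E_S(Y\mid X,A=1),\qquad \tau(V)=E_S\{m(X)\mid V\},
$$
and let $\zeta(V)$ be the ratio of the target density of $V$ to the source density. Fix constants $\Gamma\ge2$ and $d\ge1$. We assume:

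- **(A1)** (Identification) The target mean potential outcome is $\mu=E_T\tau(V)$. This follows from the consistency, exchangeability and positivity conditions of [13, Theorem 1].
- **(A2)** (Boundedness and overlap) $|Y|\le1$, $\pi\ge1/\Gamma$ and $\zeta\le\Gamma$.

The average treatment effect is a difference of two such means, so our upper bounds apply arm by arm. In all our lower bounds the control mean is zero, so $\mu$ is itself the effect.

**Candidate models.** A public *library* contains at most $J$ exponential tilt models
$$
\zeta_j(v;\gamma)=\exp\{o_j(v)+\gamma^\top\psi_j(v)\},\qquad |o_j|,\ \|\psi_j\|,\ \|\gamma\|\le\Gamma,\quad \dim\gamma\le d.
$$
It also contains lists of at most $L$ functions for each of $\pi$, $m$ and $\tau$, with values in $[1/\Gamma,1]$, $[-1,1]$ and $[-1,1]$. Consider the conditions:

- **(B1)** $\pi$ is in its list.
- **(B2)** $m$ is in its list.
- **(C1)** $\zeta=\zeta_j(\cdot\,;\gamma)$ for some $\gamma$ and some $j$ with $E_S\psi_j\psi_j^\top\succeq I/\Gamma$.
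- **(C2)** $\tau$ is in its list.

The multiply robust model $\mathcal M_\cup$ requires one of (B1), (B2) and one of (C1), (C2), as in [13]. The model $\mathcal M_\cap$ requires all four.

**Federated protocols.** The sites exchange any finite number of messages, of any length. Each message is drawn from a distribution that depends on the speaker's data and the earlier messages. The estimate is a function of the transcript $\Pi$.

A protocol is *$\varepsilon$-private* if replacing one record at either site changes the law of $\Pi$ by at most $\alpha\varepsilon^2/2$ in Rényi divergence of every order $\alpha>1$. This is zero-concentrated differential privacy, and it is implied by $\varepsilon$-differential privacy. We use three standard facts [7, 19].

1. Adding $N(0,\Delta^2\varepsilon^{-2}I)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $\varepsilon$-private.
2. The exponential mechanism, which draws $f$ with probability proportional to $e^{\kappa s(f)}$, is $2\kappa\Delta$-private if each score $s(f)$ has sensitivity $\Delta$.
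3. Under adaptive composition, the squared privacy levels add.

The minimax risk is
$$
\mathcal R_\cup=\sup_{\text{libraries}}\ \inf_{\varepsilon\text{-private protocols}}\ \sup_{P\in\mathcal M_\cup}E|\hat\mu-\mu|,
$$
where the first supremum also ranges over covariate spaces. Define $\mathcal R_\cap$ likewise. Throughout,
$$
1/n\le\varepsilon\le1,\qquad N=\varepsilon n,\qquad D=\log(3JLn),\qquad r=\sqrt{D/n}+D/N.
$$
Constants depend only on $\Gamma$ and $d$. "With high probability" means with probability $1-O(1/n)$. Our upper bounds are trivial when $D>N$ or $n$ is bounded, so we exclude these cases when constructing estimators.

## 3 Site-specific Estimators

Each site divides its sample into a fixed number of equal folds. Every step below uses a fresh fold and is $\varepsilon$-private given the earlier messages, so the whole protocol is $\varepsilon$-private. We write $\hat E_S$ and $\hat E_T$ for averages over the data in use.

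Let $\mathcal Z$ be a $1/n$-net, in supremum norm, of the union of the tilt models. It can be chosen with $\log|\mathcal Z|\lesssim D$.

### 3.1 Handling Covariate Mismatch

The source can select among treatment and outcome models by itself.

**Lemma 1.** *Let $Z$, a bounded $W$ and $w\in\{0,1\}$ be functions of a source record, and put $f_0(Z)=E_S(W\mid Z,w=1)$. Let $\mathcal G$ be a list of bounded functions with $\log|\mathcal G|\lesssim D$. For each of the following bounds, there is an $\varepsilon$-private choice of $\hat f\in\mathcal G$ that satisfies it with high probability:*

*(a)* $E_Sw|\hat f-f_0|\lesssim\min_{f\in\mathcal G}E_Sw|f-f_0|+r$;

*(b)* $E_Sw(\hat f-f_0)^2\lesssim\min_{f\in\mathcal G}E_Sw(f-f_0)^2+D/N$.

The source selects $\hat\pi$ and $\hat m$, and defines
$$
\tilde Y=\hat m(X)+\frac{A\{Y-\hat m(X)\}}{\hat\pi(X)},\qquad \tilde\tau(V)=E_S(\tilde Y\mid V).
$$
Then $|\tilde Y|\le3\Gamma$ and $E_S(\tilde Y\mid X)-m=(\pi/\hat\pi-1)(m-\hat m)$. Hence, with high probability,
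$$
E_S|\tilde\tau-\tau|\lesssim
\begin{cases}
r&\text{under (B1) or (B2), using rule (a)},\\
D/N&\text{under (B1) and (B2), using rule (b)}.
\end{cases}\tag{1}
$$
From here on only $(V,\tilde Y)$ is used.

### 3.2 Density Ratio Screening

Let $R=\lceil C\log n\rceil$ and
$$
\sigma=C_0\big(D^2\sqrt J/N+D/\sqrt n\big),\tag{2}
$$
where $C$ and then $C_0$ are chosen large enough. Screening is used only if $\sigma\le1$. It takes $2R$ rounds, each on a fresh batch of order $n/R$ records at each site. Every release carries Gaussian noise that makes it $\varepsilon$-private.

In the first $R$ rounds the sites fit all tilt models in parallel. They run projected gradient descent, with a small constant step, on
$$
E_S\zeta_j(V;\gamma)-\gamma^\top E_T\psi_j(V).
$$
Each site releases its part of the stacked gradient. Call the fitted functions $z_1,\dots,z_J$.

The next $R$ rounds discard models. Start from $\mathcal J_0=\{1,\dots,J\}$ and $\omega_0=1$. In round $l$, let $\bar z_l(v)$ and $\mathrm{sd}_l(v)$ be the mean and root mean squared deviation of $\{z_j(v):j\in\mathcal J_{l-1}\}$. Put
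$$
\omega_l=\mathrm{sd}_l+\tfrac12\omega_{l-1}+\sigma,\qquad g_j=\frac{z_j-\bar z_l}{\omega_l}\quad(j\in\mathcal J_{l-1}).
$$
Every record satisfies $\sum_jg_j^2\le J$, which bounds the sensitivity. The sites release noisy batch estimates of their respective terms in
$$
Q_j=E_S\{(z_j+\bar z_l)g_j\}-2E_Tg_j.
$$
The survivors are $\mathcal J_l=\{j\in\mathcal J_{l-1}:\hat Q_j\le\min_{j'}\hat Q_{j'}+3\sigma\}$. Set $\omega=\omega_R$, and note that $\sigma\le\omega\lesssim1$.

**Lemma 2.** *Under (C1), with high probability,*
$$
E_S\omega\le29\sigma,\qquad
\max_{j\in\mathcal J_R}E_S\frac{(z_j-\zeta)^2}{\omega}\le6\sigma,\qquad
\min_{j\in\mathcal J_R}\|z_j-\zeta\|_\infty\le\sigma.
$$

### 3.3 Multiply Robust Calibration

The surviving density ratios cannot be told apart, but they need not be. It is enough to find a predictor of $\tilde Y$ whose residual is nearly orthogonal to their differences.

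The inputs are a public class $\mathcal F=-\mathcal F$ of bounded functions, a public weight $\omega$, and a number $\sigma\in[D/N,1]$. For a small constant $c$, put
$$
H=\lceil c\sigma N/D\rceil,\qquad \kappa=c\varepsilon/\sqrt H.
$$
The source cuts a fold into $H$ batches of equal size $n_0\asymp n/H$, and sets $t_1=0$ and $s_0=0$. For $l=1,\dots,H$, it does the following.

1. Update $s_l(f)=s_{l-1}(f)+\sum_{i\in\text{batch }l}f(V_i)\{\tilde Y_i-t_l(V_i)\}$ for each $f\in\mathcal F$.
2. Draw and release $f_l$ from the distribution $\lambda_l(f)\propto e^{\kappa s_l(f)}$.
3. Set $t_{l+1}=t_l+f_l/(\omega\sqrt H)$, truncated pointwise to $[-3\Gamma,3\Gamma]$.

The output is $\bar t=H^{-1}\sum_{l\le H}t_l$.

**Lemma 3.** *This procedure is $\varepsilon$-private. Suppose that $\log|\mathcal F|\lesssim D$, $0<\omega\lesssim1$, $E_S\omega\lesssim\sigma$ and $\max_{f\in\mathcal F}E_S(f^2/\omega)\lesssim\sigma$. Then*
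$$
E\max_{f\in\mathcal F}|E_Sf(\tilde\tau-\bar t)|\lesssim\sqrt{\sigma D/N}.
$$

## 4 Federated Global Estimator

The source first selects $\hat\tau$ by Lemma 1(a), with response $\tilde Y$. It then releases a noisy value of
$$
\max_{z\in\mathcal Z}|\hat E_Sz(\tilde Y-\hat\tau)|.\tag{3}
$$
If this value is at most $C_1r$, for a large constant $C_1$, set $t=\hat\tau$ and $z_0=0$. Otherwise set $t=\bar t$, obtained in one of two ways.

- **One-round version.** Calibrate with $\mathcal F=\pm\mathcal Z$ and $\omega=\sigma=1$. Set $z_0=0$.
- **Interactive version.** Run the screening step, and let $z_0$ be any surviving fit. Calibrate with the resulting $\omega$, with $\sigma$ from (2), and with
$$
\mathcal F=\pm\{z-z_0:\ z\in\mathcal Z,\ \|z-z_j\|_\infty\le2\sigma\text{ for some }j\in\mathcal J_R\}.
$$

The estimate is
$$
\hat\mu=\hat E_Tt+\hat E_Sz_0(\tilde Y-t),\tag{4}
$$
with Gaussian noise of order $1/N$ added to each average and the result truncated to $[-1,1]$. Given the earlier messages, the untruncated estimate has standard deviation $O(n^{-1/2}+N^{-1})$ and bias
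$$
E_S(z_0-\zeta)(\tilde\tau-t)+E_S\zeta(\tilde\tau-\tau).\tag{5}
$$
In the one-round version the source sends one function and the target replies with one number.

## 5 Theoretical Guarantees

### 5.1 Federated Estimation

**Theorem 1** (Minimax rate). *Let*
$$
\rho=n^{-1/2}+\min\{J^{1/4}/N,\ N^{-1/2}\}.
$$
*Then*
$$
\rho\lesssim\mathcal R_\cup\lesssim D^{3/2}\rho.
$$
*Moreover, the one-round estimator has risk $O(\sqrt{D/N})$ on $\mathcal M_\cup$.*

Thus treatment and outcome candidates cost only logarithmic factors, while density ratio candidates cost a fourth root. The next theorem locates the point at which the root-$n$ rate is lost.

**Theorem 2** (Root-$n$ threshold).

*(a) $\mathcal R_\cap\lesssim n^{-1/2}+D^2J^{1/4}/N$. This bound does not use (C2).*

*(b) Fix $c>0$. For all sufficiently large $n$ and all integers $M$ with $n^{2+c}\le M\le e^n$,*
$$
\mathcal R_\cap\gtrsim\sqrt{\frac{\log M}{n}}\quad\text{if }\min(J,L)\ge M,
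\qquad
\mathcal R_\cup\gtrsim\sqrt{\frac{\log M}{n}}\quad\text{if }\max(J,L)\ge M.
$$
*The laws attaining (b) have a randomized source and polynomially many covariates in $n$.*

Fix $\varepsilon$ and take $J=L$. Part (a) gives the root-$n$ rate for $J\le n^2/\log^8n$. For $n^{2+c}\le J\le e^n$, part (b) and the one-round bound give
$$
\mathcal R_\cap\asymp\mathcal R_\cup\asymp\sqrt{\log J/n},\tag{6}
$$
with no logarithmic gap.

**Theorem 3** (Density ratio). *Under (C1), and for $J\ge257$, the federated minimax risk for $\zeta$ in $L_1(P_S)$ is at least a constant multiple of $\min(1,\sqrt J/N)$. It is at most a constant multiple of $D^2(n^{-1/2}+\sqrt J/N)$.*

Once $J$ exceeds $N^2$, no method of selecting or mixing density ratio models is uniformly consistent. The treatment effect nevertheless remains estimable as long as $D=o(N)$.

### 5.2 Comparison with a Trusted Curator

A curator sees both samples and must make only its output $\varepsilon$-private.

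**Proposition 1.** *A curator can attain risk $O(\sqrt{D/n}+D/N)$ on $\mathcal M_\cup$, and risk $O(n^{-1/2}+D/N)$ on $\mathcal M_\cap$.*

At fixed $\varepsilon$, the curator therefore keeps the root-$n$ rate on $\mathcal M_\cap$ with $e^{\sqrt n}$ candidates, against about $n^2$ for the federation. Its remainder is $\log J/n$, and (6) is the square root of this. Since the curator is also private, the loss comes from combining privacy with federation.

The lower bounds extend in three ways, by the same proofs.

- They hold for any fixed number of sources, because sources with a common law can be treated as one party.
- Those in Theorems 1 and 2 hold even if the final estimate also uses the target's raw data (Appendix B.1).
- Theorem 2(b) uses privacy only to bound the mutual information between the data and $\Pi$ by $n$. It therefore also covers nonprivate protocols with $n$-bit transcripts.

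## 6 Conclusion

We have determined the price of multiple robustness when a treatment effect is transported between sites that keep their data private. It grows as the fourth root of the number of covariate shift models, and beyond about $n^2$ models it includes the loss of second-order bias. The optimal procedure does not try to identify the correct density ratio. It screens the candidates and then makes the remaining ambiguity irrelevant to the estimand.

These results do not contradict [13], where the library is fixed and differential privacy is not imposed. They concern worst-case libraries, a target that contributes covariates only, and information-theoretic privacy. Cryptographic protocols can emulate a curator under computational assumptions. The factor $D^{3/2}$ in Theorem 1 and the dependence on a growing number of sites remain open.

## References

[1] A. Auddy, T. T. Cai and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

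[2] A. Auddy, X. Peng and S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

[3] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 68, 2004.

[4] L. P. Barnes and A. Özgür. Fisher information and mutual information constraints. *ISIT*, 2021.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[6] M. Bun, G. Kamath, T. Steinke and Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.

[7] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[8] T. T. Cai, A. Chakraborty and L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.

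[9] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[10] T. González, C. Guzmán and C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. *COLT*, 2024.

[11] Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

[12] L. Han, J. Hou, K. Cho, R. Duan and T. Cai. Federated adaptive causal estimation (FACE) of target treatment effects. arXiv:2112.09313, 2021.

[13] L. Han, Z. Shen and J. Zubizarreta. Multiply robust federated estimation of targeted average treatment effects. arXiv:2309.12600, 2023.

[14] P. Han and L. Wang. Estimation with missing data: beyond double robustness. *Biometrika*, 100, 2013.

[15] Ú. Hébert-Johnson, M. P. Kim, O. Reingold and G. N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

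[16] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*, 119, 2022.

[17] W. Li, Y. Gu and L. Liu. Demystifying a class of multiply robust estimators. *Biometrika*, 107, 2020.

[18] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[19] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[20] L. van der Laan, A. Luedtke and M. Carone. Doubly robust inference via calibration. arXiv:2411.02771, 2024.

[21] Z. Zeng, E. H. Kennedy, L. M. Bodnar and A. I. Naimi. Efficient generalization and transportation. arXiv:2302.00092, 2023.

# APPENDIX

## A Proofs of the upper bounds

### A.1 Proof of Lemma 1

Applied to an empirical criterion of sensitivity $O(1/n)$, the exponential mechanism returns an $O(D/N)$-approximate minimizer with high probability.

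For (a), use the empirical version of
$$
u(f)=\max_{f',f''\in\mathcal G}\big|E_S\,w\,\mathrm{sgn}(f'-f'')(W-f)\big|.
$$
By Hoeffding's inequality, it is uniformly within $O(\sqrt{D/n})$ of $u$ with high probability. Also $u(f)\le E_Sw|f-f_0|$. Thus, for every $f\in\mathcal G$,
$$
E_Sw|\hat f-f|\le u(\hat f)+u(f)\le2E_Sw|f-f_0|+Cr.
$$
The triangle inequality gives (a).

For (b), use the empirical squared loss. The variable $w(W-f)^2-w(W-f_0)^2$ is bounded, with mean $e(f)=E_Sw(f-f_0)^2$ and variance $O(e(f))$. By Bernstein's inequality, with high probability its empirical mean lies between $e(f)/2-CD/n$ and $2e(f)+CD/n$ for all $f$. This gives (b). ∎

### A.2 Proof of Lemma 2

Every release averages vectors of norm $O(\sqrt J)$ over a batch of order $n/R$ records. With high probability, all noise coordinates are therefore $O(R\sqrt{JD}/N)$. Since $R\lesssim D$, this is a small multiple of $\sigma$ when $C_0$ is large.

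*Fitting.* Let $j_*$ be a correct model. Its objective is smooth and strongly convex on the parameter ball, and its gradient vanishes at the true parameter. The exact projected gradient step is thus a contraction toward that parameter. The sampling error in each gradient is $O(\sqrt{DR/n})$ with high probability. After $R$ steps we obtain $\|z_{j_*}-\zeta\|_\infty\le\sigma$.

*Discarding.* Write $\|f\|_l^2=E_S(f^2/\omega_l)$. In round $l$,
$$
Q_j=\|z_j-\zeta\|_l^2-\|\bar z_l-\zeta\|_l^2,
\qquad \|z_{j_*}-\zeta\|_l^2\le\sigma.\tag{7}
$$
We prove by induction that
$$
j_*\in\mathcal J_l\qquad\text{and}\qquad\|z_j-\zeta\|_l^2\le6\sigma\ \text{ for all }j\in\mathcal J_l.\tag{8}
$$
In round 1 the $g_j$ are bounded, since $\omega_1\ge1/2$. In later rounds we have $\omega_l\ge\max(\sigma,\omega_{l-1}/2)$, so the induction hypothesis and convexity give
$$
E_Sg_j^2\le2\sigma^{-1}\|z_j-\bar z_l\|_{l-1}^2\le48.
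$$
Moreover $E_Tg_j^2\le\Gamma E_Sg_j^2$ and $|g_j|\le\sqrt J$. Bernstein's inequality on the fresh batch bounds all sampling errors by $O(\sqrt{DR/n}+\sqrt JDR/n)$, except with probability $O(1/(nR))$.

Hence $|\hat Q_j-Q_j|\le\sigma$ for all $j$. By (7), $j_*$ survives, and every survivor has $Q_j\le Q_{j_*}+5\sigma$. This proves (8).

*The weight.* Pointwise, $\mathrm{sd}_{l+1}^2$ is at most the average of $(z_j-\zeta)^2$ over $\mathcal J_l$. By Cauchy–Schwarz and (8),
$$
E_S\mathrm{sd}_{l+1}\le\sqrt{6\sigma E_S\omega_l}\le\tfrac14E_S\omega_l+6\sigma.
$$
Therefore $E_S\omega_{l+1}\le\frac34E_S\omega_l+7\sigma$. Since $\omega_1\lesssim1$ and $\sigma\ge n^{-1/2}$, we get $E_S\omega_R\le29\sigma$. ∎

### A.3 Proof of Lemma 3

Given $f_1,\dots,f_{l-1}$, the functions $t_1,\dots,t_l$ are fixed, and one record changes each $s_l(f)$ by $O(1)$. Each draw is therefore $O(\kappa)$-private. Their composition is $O(\kappa\sqrt H)$-private, which is $\varepsilon$-private for small $c$.

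Put $G_l(f)=E_Sf(\tilde\tau-t_l)$ and $\eta=1/(\omega\sqrt H)$. Truncation cannot increase the distance to $\tilde\tau$, so pointwise
$$
(t_{l+1}-\tilde\tau)^2\le(t_l-\tilde\tau)^2-2\eta f_l(\tilde\tau-t_l)+\eta^2f_l^2.
$$
Divide by $2\eta$, sum over $l$ and integrate. This gives
$$
\sum_lG_l(f_l)\lesssim\sqrt H\,E_S\omega+\frac1{\sqrt H}\sum_lE_S\frac{f_l^2}{\omega}\lesssim\sigma\sqrt H.\tag{9}
$$

Next let $\xi_l=s_l-s_{l-1}-n_0G_l$. Given the past, $\xi_l(f)$ is a sum of $n_0$ independent, centered, bounded variables. Each has variance $O(E_Sf^2)=O(\sigma)$. Since $\kappa\le1$,
$$
\log E\big(e^{\pm\kappa\xi_l(f)}\mid\text{past}\big)\le C\kappa^2\sigma n_0.\tag{10}
$$
Let $\Phi_l=\log\sum_fe^{\kappa s_l(f)}$, and let $\lambda_0$ be uniform. The variational formula for relative entropy gives
$$
\begin{aligned}
\Phi_l-\Phi_{l-1}&=\kappa\langle\lambda_l,s_l-s_{l-1}\rangle-\mathrm{KL}(\lambda_l\|\lambda_{l-1})\\
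&\le\kappa n_0\langle\lambda_l,G_l\rangle+\log\langle\lambda_{l-1},e^{\kappa\xi_l}\rangle.
\end{aligned}
$$
Here $E\langle\lambda_l,G_l\rangle=EG_l(f_l)$. By Jensen's inequality and (10), the last term has expectation at most $C\kappa^2\sigma n_0$. Summing and using (9),
$$
E\max_fs_H(f)\le E\Phi_H/\kappa\lesssim D/\kappa+n_0\sigma\sqrt H+\kappa\sigma n.
$$
Inequality (10) also gives $E\max_f\{-\sum_l\xi_l(f)\}\lesssim D/\kappa+\kappa\sigma n$.

Finally, $n_0H\,E_Sf(\tilde\tau-\bar t)=s_H(f)-\sum_l\xi_l(f)$. Since $\mathcal F$ is symmetric,
$$
E\max_f|E_Sf(\tilde\tau-\bar t)|\lesssim\frac{D\sqrt H}{N}+\frac{\sigma}{\sqrt H}\lesssim\sqrt{\sigma D/N}.\qquad∎
$$

### A.4 Upper bounds in Theorems 1–3

All estimates are bounded, so the exceptional events add $O(1/n)$ to the risk. We work outside them.

*Theorem 1.* By (1), the second term of (5) is $O(r)$. The released value of (3) is within $O(r)$ of its population version.

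Suppose that (C2) holds. Then $E_S|\hat\tau-\tilde\tau|\lesssim r$, so the test passes and the first term of (5) is $O(r)$.

Suppose instead that (C1) holds. If the test passes, the first term of (5) is again $O(r)$, because $\mathcal Z$ contains a point within $1/n$ of $\zeta$. If the test fails, Lemma 3 bounds the expected size of this term by $C\sqrt{D/N}$ in the one-round version. Since $r\lesssim\sqrt{D/N}$, this proves the one-round bound.

In the interactive version, Lemma 2 shows that every $f\in\mathcal F$ satisfies
$$
\{E_S(f^2/\omega)\}^{1/2}\le2\sqrt\sigma+2\sqrt{6\sigma}.
$$
It also shows that $\mathcal F$ contains a function within $1/n$ of $z_0-\zeta$. By Lemma 3, the expected size of the first term of (5) is at most a constant times
$$
\sqrt{\sigma D/N}\lesssim D^{3/2}J^{1/4}/N+Dn^{-1/4}N^{-1/2}.\tag{11}
$$
If (2) exceeds 1, the one-round version already satisfies this bound. Since $n^{-1/4}N^{-1/2}\le n^{-1/2}+N^{-1}$, the better of the two versions has risk $O(D^{3/2}\rho)$.

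*Theorem 2(a).* Select $\hat\pi$ and $\hat m$ by rule (b), omit the test, and always calibrate. The second term of (5) is now $O(D/N)$. Apply (11) together with $Dn^{-1/4}N^{-1/2}\le n^{-1/2}+D^2/N$.

*Theorem 3.* If $\sigma\le1$, Lemma 2 and Cauchy–Schwarz give $E_S|z_0-\zeta|\lesssim\sigma$ for any survivor $z_0$. Otherwise the bound is trivial. ∎

### A.5 Proof of Proposition 1

A curator can apply the exponential mechanism to criteria that involve both samples. On $\mathcal M_\cup$, select $z_0\in\mathcal Z$ using
$$
\max_{z',z''\in\mathcal Z}\big|\hat E_S\,z\,\mathrm{sgn}(z'-z'')-\hat E_T\,\mathrm{sgn}(z'-z'')\big|.
$$
The proof of Lemma 1(a) gives $E_S|z_0-\zeta|\lesssim r$ under (C1). Use (4) with $t=\hat\tau$. In the first term of (5), both factors are bounded and one has $L_1$ norm $O(r)$. The second term is $O(r)$ by (1).

On $\mathcal M_\cap$, use rule (b) for $\hat\pi$, $\hat m$ and $\hat\tau$, and select $z_0$ using $\hat E_Sz^2-2\hat E_Tz$. The excess risk of this criterion is $E_S(z-\zeta)^2$, so the proof of Lemma 1(b) applies. Both $E_S(z_0-\zeta)^2$ and $E_S(\hat\tau-\tilde\tau)^2$ are $O(D/N)$, and hence so is (5). ∎

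## B Proofs of the lower bounds

### B.1 Two information inequalities

All record spaces in this appendix are finite. Let $\mathbb Q_{S,T}$ be the transcript law when the sites have record laws $S$ and $T$. Write $d_H$ for the $L_2$ distance between square roots of densities.

If two transcript laws have $d_H\le1/2$, their total variation distance is at most $1/2$. Le Cam's lemma then bounds the maximal risk below by a quarter of the distance between the two estimands.

**Lemma B.1.** *For any source laws $S,S',S''$ and target laws $T,T''$,*
$$
d_H(\mathbb Q_{S,T},\mathbb Q_{S,T''})\le\sqrt2\,d_H(\mathbb Q_{S,T},\mathbb Q_{S'',T''}),\tag{12}
$$
$$
d_H(\mathbb Q_{S',T''},\mathbb Q_{S,T''})\le d_H(\mathbb Q_{S',T},\mathbb Q_{S,T})+2\sqrt2\,d_H(\mathbb Q_{S,T},\mathbb Q_{S'',T''}).\tag{13}
$$

*Proof.* We follow [3]. Each message kernel is dominated by its average over the speaker's possible data sets. Multiply the message densities, group them by speaker, and average over the two independent samples. This shows that $\mathbb Q_{S,T}$ has a density of the form $a_Sb_T$ with respect to a fixed measure.

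The inequality $2\sqrt{a_Sa_{S''}}\le a_S+a_{S''}$ gives
$$
d_H^2(\mathbb Q_{S,T},\mathbb Q_{S,T''})+d_H^2(\mathbb Q_{S'',T},\mathbb Q_{S'',T''})\le2d_H^2(\mathbb Q_{S,T},\mathbb Q_{S'',T''}),
$$
which proves (12). The factorization also gives
$$
d_H(\mathbb Q_{S',T''},\mathbb Q_{S,T})=d_H(\mathbb Q_{S',T},\mathbb Q_{S,T''}).
$$
Two triangle inequalities through $\mathbb Q_{S,T}$, followed by (12), prove (13). ∎

In our applications, $S'$ makes one covariate prognostic, and $(S'',T'')$ changes that covariate's mean at *both* sites. By (13), a protocol that notices neither change cannot detect the prognostic effect when only the target is shifted. This is the step that fails for a curator.

The factorization also shows that the law of the target's data given $\Pi$ does not depend on the source law. Revealing those data therefore does not increase the left side of (13).

**Lemma B.2.** *Let $\mathcal D$ consist of $n_*$ independent records, with all other records held fixed. Let $\dot\ell$ be a sum of one centered random vector per record, each satisfying $Ee^{\langle x,\cdot\rangle}\le e^{K\|x\|^2/2}$ for all $x$. For an $\varepsilon$-private protocol,*
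$$
I(\Pi;\mathcal D)\le n_*\varepsilon^2/2,\qquad
E\|E(\dot\ell\mid\Pi)\|^2\le2Kn_*I(\Pi;\mathcal D).
$$

*Proof.* By independence, $I(\Pi;\mathcal D)\le\sum_iI(\Pi;\mathcal D_i\mid\mathcal D_{-i})$. Each term is at most $\varepsilon^2/2$, by privacy as $\alpha\downarrow1$ and convexity of relative entropy.

As in [4], the variational formula gives
$$
\langle x,E(\dot\ell\mid\Pi)\rangle\le\mathrm{KL}(P_{\mathcal D\mid\Pi}\|P_{\mathcal D})+Kn_*\|x\|^2/2.
$$
Take $x=E(\dot\ell\mid\Pi)/(Kn_*)$ and average over $\Pi$. ∎

When $\dot\ell$ is the score of the data, $E\|E(\dot\ell\mid\Pi)\|^2$ is the trace of the transcript's Fisher information. Along a path with Fisher information $I(x)$, Cauchy–Schwarz gives
$$
d_H^2(\mathbb Q_0,\mathbb Q_b)\le\frac b4\int_0^bI(x)\,dx.\tag{14}
$$

Below, $X=V$, the treatment is an independent fair coin, and $Y\in\{-1,1\}$. The library contains $\pi=1/2$, so (B1) holds. Let $\nu$ be the equal mixture of a point mass at $0$ and the uniform law on $[0,1/2]$.

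### B.2 Lower bounds in Theorems 1 and 3

First take no covariates, $\zeta=1$ and $E(Y\mid A)=Ax$ for $x\in[0,1/2]$. The transcript's Fisher information is $O(n)$ by data processing and $O(N^2)$ by Lemma B.2. Hence (14) gives $\mathcal R_\cup\gtrsim n^{-1/2}+N^{-1}$. This settles Theorem 1 for $J\le256$.

**The family.** For $J\ge257$ and a small constant $c_0\le1/16$, put
$$
k=\big\lfloor\min(\sqrt{J-1},\,N/c_0)\big\rfloor\ge16,\qquad p=k^2,\qquad q=c_0k/N\le1,\qquad b=k^{-1/2}.
$$
At either site a record is *active* with probability $q$. An inactive record has $V=0$ and, at the source, a fair outcome. In an active record, $V\in\{-1,1\}^p$ has independent coordinates with mean vector $u\in[0,1/2]^p$, and
$$
E_S(Y\mid V,A)=\tfrac12A\sin\{\beta^\top(V-u)\}.
$$
The library contains the ratios $1$ and $1+V_j/2$ for $j\le p$. Their logarithms serve as offsets, with $\psi=1$.

**Information.** Suppose that both sites have the same $u$. An active source record has $\beta$-score $\chi\,(V-u)$, where
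$$
\chi=\frac{AY\cos\{\beta^\top(V-u)\}}{2+AY\sin\{\beta^\top(V-u)\}},\qquad|\chi|\le1,\qquad E(\chi\mid V)=0.
$$
Its $u$-score is $\{(V_j-u_j)/(1-u_j^2)\}_j-\chi\beta$. A target record has the same $u$-score without the last term.

By Hoeffding's lemma, $V-u$ is sub-Gaussian with an absolute constant. A centered variable dominated in absolute value by a sub-Gaussian variable is sub-Gaussian with a comparable constant. So these scores satisfy Lemma B.2 with $K\lesssim1+\|\beta\|^2$.

Inactive records have score zero. Condition on their positions and values, which can only increase the mean squared conditional score. The number $n_*$ of active records is binomial, and
$$
\varepsilon^2En_*^2\le\varepsilon^2(4n^2q^2+2nq)\le6c_0p.
$$
Let $I_j^u$ and $I_j^\beta$ be the diagonal entries of the transcript's Fisher information. Lemma B.2 gives
$$
\frac1p\sum_j(I_j^u+I_j^\beta)\le Cc_0(1+\|\beta\|^2).\tag{15}
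$$

**A covariate that the protocol overlooks.** Give the parameters independent priors. Each $u_j$ has law $\nu$. Each $\beta_j$ is zero with probability $1-1/k$, and otherwise uniform on $[0,b]$. Then $E\|\beta\|^2=1/3$.

Choose $j$ uniformly, draw the other coordinates from the prior, and set $u_j=\beta_j=0$. Call the resulting laws $(S,T)$. Obtain $S'$ by changing $\beta_j$ to $b$. Obtain $(S'',T'')$ from $(S,T)$ by changing $u_j$ to $1/2$.

On the segment $\{u_j=0,\ 0<\beta_j<b\}$, the prior has density $1/(2kb)$. Since $kb^2=1$, (14) and (15) give
$$
E\,d_H^2(\mathbb Q_{S',T},\mathbb Q_{S,T})\le\frac b4\cdot2kb\cdot\frac1p\sum_jE_{\rm prior}I_j^\beta\le Cc_0.
$$
On the segment $\{\beta_j=0,\ 0<u_j<1/2\}$, the prior has density $1-1/k$. In the same way,
$$
E\,d_H^2(\mathbb Q_{S,T},\mathbb Q_{S'',T''})\le Cc_0.
$$
Take $c_0$ small. By Lemma B.1 and Markov's inequality, each of the distances
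$$
d_H(\mathbb Q_{S,T},\mathbb Q_{S,T''}),\qquad d_H(\mathbb Q_{S',T''},\mathbb Q_{S,T''})
$$
exceeds $1/2$ with probability less than $1/4$. Also $P(\|\beta_{-j}\|>1)\le1/3$. Fix a realization for which none of these three events occurs.

**Separation.** The density ratios of $(S,T)$ and $(S,T'')$ are $1$ and $1+V_j/2$. Their $L_1(P_S)$ distance is $q/2\asymp\min(1,\sqrt J/N)$. This proves the lower bound in Theorem 3.

Both $(S,T'')$ and $(S',T'')$ have density ratio $1+V_j/2$, so both lie in $\mathcal M_\cup$. Put $W=\sum_{l\ne j}\beta_l(V_l-u_l)$. Then $E\cos W\ge1-EW^2/2\ge1/2$. Since $b\le1/4$, the two values of $\mu$ differ by
$$
\frac q2\Big\{\tfrac12\sin b\;E\cos W-(1-\cos b)E\sin W\Big\}
\ge\frac q2\Big(\frac{\sin b}4-\frac{b^2}2\Big)\ge\frac{qb}{20}.
$$
Finally, $qb=c_0\sqrt k/N\asymp\min(J^{1/4}/N,\,N^{-1/2})$. Le Cam's lemma completes the proof. ∎

### B.3 Proof of Theorem 2(b)

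By Lemma B.2, $I(\Pi;\mathcal D)\le n$ whenever the $2n$ records $\mathcal D$ are independent. Put
$$
p=\min(M-1,\,n^{11}),\qquad s=\Big\lfloor\frac{\log(M-1)}{\log p}\Big\rfloor,\qquad b^2=\frac{s\log p}{2n}.
$$
Then $1\le s\le n$, $p^s+1\le M$, $b^2\le1/2$ and $b^2\asymp\log M/n$.

**The family.** Let $V=(G,W_1,\dots,W_p)$, with the stratum $G$ uniform on $\{1,\dots,s\}$ at both sites. Given $G=g$, the $W_l\in\{-1,1\}$ are independent, with source means $u_{gl}$.

Independently in each stratum, choose $j_g$ uniformly, set $u_{gj_g}=0$, and draw the other means from $\nu$. The target has the same means, except that $W_{j_g}$ has mean $1/2$. For $0\le g\le s$, let $P_g$ be the law with
$$
E_S(Y\mid V,A)=b\,A\,W_{j_G}\mathbf 1\{G\le g\}.
$$
The density ratio is always $1+W_{j_G}/2$, one of $p^s$ functions. Under $P_0$ and $P_s$, the regression $m=\tau$ is $0$ or $bW_{j_G}$, one of $p^s+1$ functions.

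If $\min(J,L)\ge M$, the library can contain all these functions, and then $P_0,P_s\in\mathcal M_\cap$. If $\max(J,L)\ge M$, it can contain one of the two collections, and then $P_0,P_s\in\mathcal M_\cup$. The estimands are $0$ and $b/2$. It remains to show that the two transcript laws are close for some realization.

**One stratum.** Fix $g$ and the parameters of the other strata, and write $j=j_g$. Define $S$, $S'$ and $T''$ by $P_{g-1}=(S,T'')$ and $P_g=(S',T'')$. Let $T$ be $T''$ with the shift in stratum $g$ removed. Let $S''$ be $S$ with that shift added.

Consider the family in which both sites have mean vector $u_g$ in stratum $g$, where outcomes are fair. Its scores are sub-Gaussian with an absolute constant. By Lemma B.2, the trace of the transcript's Fisher information for $u_g$ is $O(n^2)$. Averaging (14) as in Appendix B.2 gives
$$
E\,d_H^2(\mathbb Q_{S,T},\mathbb Q_{S'',T''})\lesssim n^2/p.\tag{16}
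$$

We now compare $S'$ with $S$. Fix $u_g$ and work under $(S,T)$. Let $F$ collect $(G_i,A_i,Y_i)$ over the source records. Let $C_l$ be the source's column of values of $W_l$ in stratum $g$.

The columns are independent given $F$. Hence the quantities $i_l=I(\Pi;C_l\mid F)$ sum to at most $I(\Pi;\mathcal D)\le n$. Since $\nu(\{0\})=1/2$, averaging over $(j,u_g)$ gives $Ei_j\le2n/p$.

The likelihood ratio of the source sample under $S'$ to that under $S$ is
$$
\Lambda=\prod_{i:G_i=g}(1+bA_iY_iW_{ij}).
$$
It is a function of $(F,C_j)$, and it satisfies
$$
E(\Lambda\mid F)=1,\qquad E\Lambda^2\le(1+b^2/s)^n\le\sqrt p.
$$
Let $\mathbb A$ be the law of $(\Pi,F,C_j)$. Let $\mathbb B$ have the same $(\Pi,F)$ and $(F,C_j)$ marginals, but make $\Pi$ and $C_j$ independent given $F$. Then $d_H^2(\mathbb A,\mathbb B)\le\mathrm{KL}(\mathbb A\|\mathbb B)=i_j$. For any transcript event $\mathcal E$, Cauchy–Schwarz gives
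$$
|\mathbb Q_{S',T}(\mathcal E)-\mathbb Q_{S,T}(\mathcal E)|
=\Big|\int\mathbf 1_{\mathcal E}\Lambda\,(d\mathbb A-d\mathbb B)\Big|
\le2\sqrt{i_j\,E\Lambda^2}.
$$
Since $d_H^2$ is at most twice the total variation distance, Jensen's inequality yields
$$
E\,d_H(\mathbb Q_{S',T},\mathbb Q_{S,T})\lesssim(n/\sqrt p)^{1/4}.\tag{17}
$$

**All strata.** Insert (16) and (17) into (13), and sum over $g$. The expected Hellinger distance between the transcript laws under $P_0$ and $P_s$ is at most
$$
Cs\big\{(n/\sqrt p)^{1/4}+n/\sqrt p\big\}.
$$
If $p=M-1$, then $s=1$ and this is $O(n^{-c/8})$. If $p=n^{11}$, it is $O(n^{-1/8})$. For large $n$, some realization therefore has distance at most $1/2$. Le Cam's lemma gives risk at least $b/8\asymp\sqrt{\log M/n}$. ∎
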